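\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\R}{\mathbb R}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\data}{\mathrm{data}}
\newcommand{\logit}{\operatorname{logit}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\bf Bayesian Sparse Propensity Score Estimation\\ without Missing at Random}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sang, Goh and Kim (2018) studied Spike-and-Slab selection of a response propensity model with $p=o(n)$ covariates, a bounded number of active ones, and outcomes missing at random. In this paper the missing at random assumption is removed, without specifying an instrument or an outcome model. We fit a Spike-and-Slab posterior to each member of a family of tilted likelihoods and weight the fits by their sparsity. Under an identification condition, the resulting posterior selects the true covariates and determines whether nonresponse is ignorable. It allows $s$ active covariates with $s^2\log(np)=o(n)$ and coefficients of order $\{\log(np)/n\}^{1/2}$. For a fixed population, a screened version is consistent whenever the true response model is the unique sparsest one compatible with the observed data. When that condition fails, no method can distinguish it from an alternative that is at least as sparse. For bounded $s$, we also obtain intervals for the population mean with correct asymptotic coverage.
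\end{abstract}

\section{Introduction}

Propensity score weighting corrects nonresponse bias through a model for the probability of responding. With many auxiliary variables, that model has to be selected from the data. \citet{SGK} proposed a Spike-and-Slab prior for this purpose. Their main result, Theorem 2, states that the posterior probability of the true model tends to one when the true model has bounded size $s$, there are $p=o(n)$ covariates, and the outcome is missing at random (MAR). They left nonignorable nonresponse open.

Under MAR, selecting the response model is a binary regression problem. Bayesian selection theory for such problems has advanced considerably, following the linear model results of \citet{NH}. \citet{LCM} proved consistency of a fractional posterior when $s^3\log p=o(n)$. \citet{LL} treated the ordinary posterior, with coefficients of order $(\log p/n)^{1/2}$, under $s^2\log p=o(n)$ and further growth conditions. These results need a correctly specified likelihood. When response depends on the missing outcome, the response model alone does not supply one.

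Without MAR, the usual source of identification is an instrument, or shadow variable, which predicts the outcome and is known to be absent from the response model \citep{WSK,MT}. The work closest to ours is that of \citet{WSF}, who consistently select the most compact correct propensity model, together with an instrument, from a fixed list of candidates. \citet{ZWS} search for an instrument by dimension reduction. \citet{ZYN} allow high dimensions, but select the variables of a parametric outcome regression. The Bayesian treatment of nonignorable nonresponse in \citet{SK} also uses a parametric outcome model. We know of no earlier selection theorem for a nonignorable response model with $p\gg n$, no designated instrument and no outcome model.

This paper proves such a theorem. Theorem \ref{t2} dispenses with MAR while attaining the orders of sparsity and signal strength in \citet{LL}. Theorem \ref{t4} shows that, for a fixed population, the only identification condition required is one that no method can avoid. We use exponential tilting, as in \citet{SRR} and \citet{KY}. The principle of choosing the sparsest of several observationally equivalent models is taken from the literature on invalid instruments \citep{Kang,Guo}. Our contributions are a posterior that implements this principle for nonresponse and its analysis in high dimensions.

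Section \ref{s2} gives the model and Section \ref{s3} the method. Section \ref{s4} contains the main results, and Section \ref{s5} treats the weakest identification condition. Limitations are discussed in Section \ref{s6}. The proofs are in the appendices.

\section{Setup}\label{s2}

Let $(x_i,y_i,\delta_i)$, $i\le n$, be independent copies of $(X,Y,\delta)$, where $X\in\R^p$ and $\delta\in\{0,1\}$. We observe $(x_i,\delta_i,\delta_iy_i)$ and wish to estimate $\theta_0=E(Y)$. Assume $\Pr(\delta=1\mid X,Y)=\pi(X,Y;\eta_0)$, where
\begin{equation}\label{model}
\logit\pi(x,y;\eta)=\logit G(x^\T\phi)+\gamma y,\qquad \eta=(\phi,\gamma),\quad|\gamma|\le\Gamma .
\end{equation}
The distribution function $G$ and the bound $\Gamma\ge0$ are known. The case $\gamma_0=0$ is the MAR model of \citet{SGK}. For logistic $G$, (\ref{model}) is a logistic regression of $\delta$ on $(X,Y)$.

Write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero coordinates, and $\R^S$ for the vectors supported in $S\subset\{1,\dots,p\}$. Let $S_0$ be the support of $\phi_0$, with $s=|S_0|\ge1$, and put
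\[
s^*=\|\eta_0\|_0,\qquad s(\gamma)=s^*-1(\gamma\ne0).
\]
Thus $(\phi,\gamma)$ is at least as sparse as $\eta_0$ exactly when $\|\phi\|_0\le s(\gamma)$. We call $\eta$ \emph{compatible} if
\begin{equation}\label{compat}
E\{\delta/\pi(X,Y;\eta)\mid X\}=1\quad\text{almost surely}.
\end{equation}
The true parameter is compatible, and there may be a continuum of others.

Let $g_1=\log G$, $g_0=\log(1-G)$ and $r(\gamma)=\exp(-\gamma\delta Y)$. The \emph{tilted log-likelihood} is
\[
l_n(\phi,\gamma)=\sum_{i=1}^n r_i(\gamma)\,g_{\delta_i}(x_i^\T\phi).
\]
It depends only on observed data, and at $\gamma=0$ it is the Bernoulli log-likelihood. Put $U_n=n^{-1}\nabla_\phi l_n$, $Q=n^{-1}El_n$ and $U=\nabla_\phi Q$. Since $(1-\pi)/\pi=e^{-\gamma Y}(1-G)/G$,
\begin{equation}\label{score}
r(\gamma)\,g_\delta'(X^\T\phi)=\frac{G'(X^\T\phi)}{1-G(X^\T\phi)}\left\{\frac{\delta}{\pi(X,Y;\eta)}-1\right\}.
\end{equation}
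In particular $U(\phi_0,\gamma_0)=0$, whatever the law of $Y$ given $X$.

\section{Tilted Bayesian Sparse Propensity Score Estimation}\label{s3}

We use the Gaussian Spike-and-Slab prior. Each covariate enters the model $S$ independently with probability $w$. Given $S$, the $\phi_j$ are independent, with $\phi_j\sim N(0,\nu_1)$ for $j\in S$ and $\phi_j\sim N(0,\nu_0)$ otherwise. For each $\gamma$, define a probability distribution on models by
\begin{equation}\label{inner}
p_\gamma(S\mid\data)\propto p(S)\int\exp\{l_n(\phi,\gamma)\}\,p(d\phi\mid S).
\end{equation}
Tilted likelihoods at different values of $\gamma$ are not comparable. We therefore normalize (\ref{inner}) separately for each $\gamma$, as in a cut posterior \citep{Plummer}, and compare the values of $\gamma$ by the sparsity of their fits. On the grid $\mathcal G=n^{-1/2}\mathbb Z\cap[-\Gamma,\Gamma]$, the proposed generalized posterior is
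\begin{equation}\label{post}
p(S,\gamma\mid\data)\propto n^{-|S|-1(\gamma\ne0)}\,p_\gamma(S\mid\data).
\end{equation}
The weight of each $\gamma$ is an expectation under (\ref{inner}), so marginal likelihoods need not be evaluated. If MAR is imposed by taking $\Gamma=0$, then (\ref{post}) is the ordinary Spike-and-Slab posterior of the response model, with prior inclusion odds $w/\{n(1-w)\}$.

Inference on $\theta_0$ takes two steps.

\emph{Step 1 (Model step).} Draw $(S,\tilde\gamma)$ from (\ref{post}), and let $\tilde\phi$ maximize $l_n(\cdot,\tilde\gamma)$ on $\R^S$.

\emph{Step 2 (Estimation step).} For $\phi\in\R^S$, consider the equations
\begin{equation}\label{ee}
U_{n,S}(\phi,\gamma)=0,\qquad \frac1n\sum_{i=1}^n\frac{\delta_i(y_i-\theta)}{\pi(x_i,y_i;\eta)}=0 .
\end{equation}
If $\tilde\gamma=0$, fix $\gamma=0$. Otherwise evaluate $\hat H=-\partial_\phi U_n$ and $\hat u=\partial_\gamma U_n$ at $(\tilde\phi,\tilde\gamma)$, set
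\begin{equation}\label{inst}
\hat b=\hat u-\hat H_{\cdot S}\hat H_{SS}^{-1}\hat u_S,\qquad
\hat h_j=\operatorname{sign}(\hat b_j)\big(|\hat b_j|-\|\hat b\|_\infty/2\big)_+,
\end{equation}
and add the equation $\hat h^\T U_n(\phi,\gamma)=0$. The variable $\hat h^\T X$ is an estimated instrument. Take the solution whose $(\phi,\gamma)$ is nearest to $(\tilde\phi,\tilde\gamma)$. Let $\hat\theta$ be its last coordinate and $\hat V/n$ the sandwich variance, computed with $\hat h$ held fixed. We report $N(\hat\theta,\hat V/n)$ for $\theta$. This is the linearized form of the estimating equation posterior of \citet{SK}.

\section{Asymptotic properties}\label{s4}

In this section the law of $(X,Y,\delta)$ may change with $n$. Fix $K\ge2$ and put
\[
L=\log(np),\qquad\lambda=(L/n)^{1/2},\qquad R=\exp\{(\Gamma+1)|Y|\}.
\]
\begin{itemize}
\item[\bf(A1)] $0<G<1$, and $g_0,g_1$ are three times continuously differentiable with $g_\delta''<0$ and $|g_\delta''|+|g_\delta'''|\le K$.
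\item[\bf(A2)] For every unit vector $v$, $E\exp\{(X^\T v)^2/K\}\le2$ and $E(X^\T v)^2\ge1/K$. Also $\|\phi_0\|$, $\Gamma$ and $ER^4$ are at most $K$.
\end{itemize}
The logit and probit links satisfy (A1), and (A2) permits an intercept. We first record two limits on what any method can do. The arguments are standard; compare \citet{SRR} and \citet{Wain}.

\begin{theorem}\label{t1}
Assume (A1) and (A2).
\begin{enumerate}
\item If $\eta_1\ne\eta_0$ is compatible, then $\gamma_1\ne\gamma_0$, and there is a law of $(X,Y,\delta)$ with response parameter $\eta_1$ that gives the same distribution of the observed data.
\item There is $c=c(K)>0$ with the following property. If $p-s$ is large and $0<t^2\le c\log(p-s)/n$, then every estimator of $S_0$ errs with probability at least $1/2$ under some MAR model whose $s$ nonzero coefficients all equal $t$.
\end{enumerate}
\end{theorem}

Thus both an identification condition and a signal condition are needed. In the following, $k\ge s+2$ is an integer used only in the analysis. The quantities $k$, $a$ and $\epsilon$ may depend on $n$, and $M$ is a constant. Let $\Lambda_\gamma(j)=\max_{\|\phi\|_0\le j}Q(\phi,\gamma)$ be the best population fit with $j$ covariates.
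\begin{itemize}
\item[\bf(A3)] $w/(1-w)=(np)^{-a}$, $\ 1\le\nu_1\le Kn$ and $0\le\nu_0\le(n^2p)^{-1}$.
\item[\bf(A4)] $ak\lambda\to0$ and $n\Pr\{R>(k\lambda^2)^{-1/2}\}\to0$.
\item[\bf(A5)] $\epsilon\ge a^{1/2}\lambda$, and each nonzero coordinate of $\eta_0$ has absolute value at least $M\epsilon$.
\item[\bf(A6)] For each $\gamma\in\mathcal G$ with $|\gamma-\gamma_0|>\epsilon$, at least one of the following holds.
\begin{itemize}
\item[(a)] $\Lambda_\gamma(k)-\Lambda_\gamma\{s(\gamma)\}\ge M^2ak\lambda^2$.
\item[(b)] The maximizer $\phi(\gamma)$ of $Q(\cdot,\gamma)$ on $\R^p$ has at most $k$ nonzero coordinates. More than $s(\gamma)$ of them have absolute value at least $Ma^{1/2}\lambda$, and at most $K$ of them are smaller.
\end{itemize}
\end{itemize}
Both parts of (A6) say that a wrong tilt cannot be fitted by a model as sparse as the true one. Part (a) places no sparsity restriction on how $Y$ depends on $X$. Part (b) allows weaker signals when $\phi(\gamma)$ is sparse. The tail condition in (A4) follows from $k\lambda\to0$ if $Y$ is bounded. It also holds if $Y$ is sub-Gaussian and $kL\le n^{1-c}$ for some $c>0$.

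\begin{theorem}\label{t2}
There are constants $a_0$, $M_0$ and $C$, depending only on $K$ and $G$, such that under (A1)--(A6) with $a\ge a_0$ and $M\ge M_0$,
\[
p\big\{S=S_0,\ \ 1(\gamma\ne0)=1(\gamma_0\ne0),\ \ |\gamma-\gamma_0|\le\epsilon\ \big|\ \data\big\}\ \ge\ 1-Cn^{-1/2}
\]
with probability tending to one.
\end{theorem}

The proof is in Appendix \ref{aB}. For fixed $a$ and $k=O(s)$, the growth condition is $s^2\log(np)=o(n)$. With bounded $s$ and bounded $Y$, this allows every $p$ with $\log p=o(n)$. The prior imposes no upper limit on the model size. Letting $a$ diverge slowly avoids the need to know $a_0$.

\begin{remark}
If $\Gamma=0$, then (A6) is vacuous and the conditions on $R$ can be dropped, because $Y$ does not enter (\ref{post}). With the tuning (A3), Theorem \ref{t2} then extends the conclusion of Theorem 2 of \citet{SGK} to growing $s$, exponentially large $p$, and coefficients of order $\lambda$. By Theorem \ref{t1}, this order is optimal when $p\ge\max(2s,n^c)$ for some $c>0$.
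\end{remark}

\begin{remark}\label{rem}
The same order suffices without MAR, even when sparsity is the only source of identification. Let $G$ be logistic and $X_1=1$. Suppose that among respondents $Y=X^\T\beta+\xi$, with $\xi$ independent of $X$ and of unknown law, as in \citet{LQL}. Condition (\ref{compat}) reads
\[
e^{X^\T\phi}=E(\delta e^{-\gamma Y}\mid X)/\Pr(\delta=0\mid X).
\]
Hence \emph{every} $\gamma$ has a compatible parameter. By (\ref{score}) it is $(\phi(\gamma),\gamma)$, and
\[
\phi_j(\gamma)=\phi_{0j}-(\gamma-\gamma_0)\beta_j\qquad(j\ge2).
\]
Let $\|\beta\|_0\le K-1$. Suppose $q$ indices $j\ge2$ have $\phi_{0j}\beta_j\ne0$, and at least $q+3$ indices $j\ge2$ have $\phi_{0j}=0$ and $|\beta_j|\ge\mu$, where $0<\mu\le1$. Take $k=s+K$ and $\epsilon=Ma^{1/2}\lambda/\mu$, and assume (A5). For $|\gamma-\gamma_0|>\epsilon$, at least $(s-q-1)+(q+3)>s(\gamma)$ coordinates of $\phi(\gamma)$ reach $Ma^{1/2}\lambda$ in absolute value. At most $K$ coordinates differ from those of $\phi_0$. So (A6)(b) holds, and for fixed $a$ and $\mu$, coefficients of order $\lambda$ are recovered.
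\end{remark}

For inference on the mean, let $b$ be the population version at $\eta_0$ of $\hat b$ in (\ref{inst}), with $S=S_0$.
\begin{itemize}
\item[\bf(A7)] $k$ is bounded, $\epsilon\to0$ and $\operatorname{var}(Y)\ge1/K$. If $\gamma_0\ne0$, then $\|b\|_\infty\ge1/K$. On a ball of fixed radius about $(\phi_{0,S_0},\gamma_0)$, the function $(1+|Y|)\delta/\pi$ and its first two derivatives are dominated by a variable with bounded fourth moment.
\end{itemize}
The condition on $b$ says that some excluded covariate is a relevant instrument. Its identity need not be known.

\begin{theorem}\label{t3}
Under the conditions of Theorem \ref{t2} and (A7),
\[
(n/\hat V)^{1/2}(\hat\theta-\theta_0)\xrightarrow{d}N(0,1).
\]
\end{theorem}

The central intervals of $N(\hat\theta,\hat V/n)$ therefore have their nominal asymptotic coverage, whether or not MAR holds.

\section{Selection under the weakest identification condition}\label{s5}

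Condition (A6) detects a wrong tilt only through linear functions of the covariates. We now remove it. Let $X=(X_1,X_2,\dots)$ be an infinite sequence, let the law of $(X,Y,\delta)$ be fixed with $\phi_0$ finitely supported, and suppose that the first $p\to\infty$ covariates are available. Condition (A2) is understood for all finitely supported $v$. The outcome may depend on all the covariates in any way that (A2) and (A4) allow.

Choose $\tau_n\ge1$ with $\tau_n^6\lambda\to0$. Let $\mathcal F_n$ be a nonrandom class of functions of the available covariates, with $|f|\le\tau_n$ and $\log|\mathcal F_n|\le\tau_nL$. We require each bounded measurable function of $X$ to be the limit in probability of a uniformly bounded sequence $f_n\in\mathcal F_n$. For example, take all step functions of at most $j_n$ covariates whose breakpoints and values lie in $\{i/j_n:|i|\le j_n^2\}$, where $j_n\to\infty$ slowly. This choice depends only on $n$ and $p$.

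Define $l_n(f,\gamma)$ and $Q(f,\gamma)$ by replacing $x^\T\phi$ with $f(x)$. The \emph{screened posterior} $p^\dagger$ is (\ref{post}) conditioned on the pairs $(S,\gamma)$ that satisfy
\begin{equation}\label{screen}
\sup_{\phi\in\R^S}l_n(\phi,\gamma)\ge\max_{f\in\mathcal F_n}l_n(f,\gamma)-n\lambda^{1/2}.
\end{equation}
It is defined arbitrarily if there is no such pair.

\begin{theorem}\label{t4}
Assume (A1)--(A4) with $k=s+2$ and $a\to\infty$.
\begin{enumerate}
\item If $\eta_0$ is the only compatible parameter with $|\gamma|\le\Gamma$ and $\|\eta\|_0\le s^*$, then for every fixed $\epsilon>0$,
\[
p^\dagger\big\{S=S_0,\ \ 1(\gamma\ne0)=1(\gamma_0\ne0),\ \ |\gamma-\gamma_0|\le\epsilon\ \big|\ \data\big\}\to1
\]
in probability.
\item Otherwise there is a second law, with a response parameter at least as sparse as $\eta_0$, such that no data-dependent distribution on $(S,\gamma)$ has this property under both laws. If $Y$ is bounded, the second law also satisfies (A2), for some $K$, and (A4).
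\end{enumerate}
\end{theorem}

In the example of Remark \ref{rem}, two indices $j\ge2$ with $\phi_{0j}=0\ne\beta_j$ are now enough, however large the fixed $s$ is. The only possible exception is that two nonzero coordinates of $\eta_0$ vanish at the same point of the path $(\phi(\gamma),\gamma)$.

\section{Discussion}\label{s6}

Sparsity of the response model can replace both MAR and knowledge of an instrument. It remains a substantive assumption: by Theorem \ref{t1}, the data cannot rule out a denser compatible mechanism.

Our tuning differs from that of \citet{SGK}, who take $w=1/2$ and $\nu_0=o(n^{-1})$, and we assume sub-Gaussian covariates. Compared with \citet{LL}, we need a bounded $\|\phi_0\|$ and a larger prior exponent, which we have not optimized. Theorem \ref{t3} is limited to bounded $s$, relies on the signal condition, and makes no efficiency claim. The results concern the exact distribution (\ref{post}). Mixing times of samplers and finite-sample performance are not studied here.

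\appendix
\section*{Appendices}

Throughout, $c$ and $C$ are positive constants that depend only on $K$ and $G$ and may change from line to line. In Appendix \ref{aC} they may also depend on the bounds in (A7). We take $n$ large, $a\ge1$ and $M\ge2$, and write $\Pn$ for the sample mean. We use repeatedly that $r$ and $|\partial_\gamma r|$ are at most $R$, that $|g_\delta'(t)|\le C(1+|t|)$, and that $0\le-g_\delta(t)\le C(1+t^2)$.

\section{Proof of Theorem \ref{t1}}

Condition (\ref{compat}) states that the odds of $G(X^\T\phi)$ equal $E(\delta e^{-\gamma Y}\mid X)/\Pr(\delta=0\mid X)$. By (A1), $G'>0$. So $\gamma$ determines $X^\T\phi$ and hence, by (A2), $\phi$. Thus $\gamma_1\ne\gamma_0$.

Define a new law of $(X,Y)$ by $E_1f(X,Y)=E\{\delta f(X,Y)/\pi(X,Y;\eta_1)\}$. By (\ref{compat}), it is a probability law with the same marginal for $X$. Generate $\delta$ from $\pi(X,Y;\eta_1)$. Then $E_1\{\delta f(X,Y)\}=E\{\delta f(X,Y)\}$ for all bounded $f$. By subtraction, $E_1\{(1-\delta)f(X)\}=E\{(1-\delta)f(X)\}$. This proves part 1.

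For part 2, take $Y=0$, fix $s-1$ active covariates, and let the last range over the other $p-s+1$. The expected score vanishes at the true parameter and $|g_\delta''|\le K$. Hence the Kullback--Leibler divergence between any two of these sampling laws is at most $Cnt^2$. By Fano's inequality, the largest error probability is at least $1-(Cnt^2+\log2)/\log(p-s+1)$, which is at least $1/2$ for small $c$ and large $p-s$. \qed

\section{Proof of Theorem \ref{t2}}\label{aB}

We first establish population and sample bounds. We then compare marginal likelihoods when $\nu_0=0$, transfer the comparison to $\nu_0>0$, and sum over models. The argument $\gamma$ is often suppressed.

\subsection*{Population bounds}

By (A2) and the Paley--Zygmund and Markov inequalities, there are constants such that
\[
\mathcal E(u,v)=\{|Y|\le C,\ |X^\T u|\le C,\ c\le|X^\T v|\le C\}
\]
has probability at least $c$ whenever $\|u\|\le1$ and $\|v\|=1$. On $\mathcal E(\phi_0/K,v)$ we have $r\ge c$, and both values of $\delta$ have conditional probability at least $c$. Concavity gives $-g_\delta(t)\ge c\{(1-2\delta)t\}_+$. Therefore $Q(\phi)\le-c\|\phi\|$, while $Q(0)\ge-C$. So the maximizer $\phi^S$ of $Q(\cdot,\gamma)$ on $\R^S$ exists and has norm at most a constant $C_0\ge K$.

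For $\|\phi\|\le C_0+1$,
\begin{equation}\label{pop}
cI\preceq-\nabla^2Q(\phi)\preceq CI,\qquad\|U(\phi_0,\gamma)\|\le C|\gamma-\gamma_0| .
\end{equation}
The lower bound follows by restricting the expectation to $\mathcal E\{\phi/(C_0+1),v\}$. The other bounds follow from H\"older's inequality and $U(\phi_0,\gamma_0)=0$. H\"older's inequality also shows that the upper Hessian bound holds for all $\phi$, and that $\nabla^2Q$ is $C$-Lipschitz in operator norm.

Call $\gamma\in\mathcal G$ \emph{near} if $|\gamma-\gamma_0|\le\epsilon$, and \emph{far} otherwise. We attach an \emph{anchor} $\phi^*$ to some grid points: $\phi^*=\phi_0$ if $\gamma$ is near, and $\phi^*=\phi(\gamma)$ if $\gamma$ is far and satisfies (A6)(b). Let $J$ be the support of $\phi^*$, so that $1\le|J|\le k$. Put $H=-\nabla^2Q(\phi^*)$ and $\Delta=\lambda+\|U(\phi^*)\|$. Then $\Delta\le C\epsilon\le CK/M$ at near points, and $\Delta=\lambda$ at the other anchored points. With $e_j$ the coordinate vectors, define
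\[
d_j=H_{JJ}^{-1}e_j\quad(j\in J),\qquad d_j=e_j-H_{JJ}^{-1}H_{Jj}\quad(j\notin J),
\]
where vectors indexed by $J$ are padded with zeros. The second family consists of decorrelated score directions, as in \citet{NL}. By (\ref{pop}), $\|\sum_jt_jd_j\|\le C\|t\|$ for all $t$.

\subsection*{Sample bounds}

Let $B=(k\lambda^2)^{-1/2}$. By (A4), the event $\Omega=\{\max_iR_i\le B\}$ has probability tending to one.

\begin{lemma}\label{l1}
Suppose $|\xi|\le R\xi'$ with $E\exp(\xi'/\sigma)\le2$, and let $t\ge1$. On $\Omega$, outside an event of probability $2e^{-t}$,
\[
|\Pn\xi-E\xi|\le C\sigma\{(t/n)^{1/2}+Bt/n\}.
\]
For $t\le CkL$, the right side is at most $C\sigma(t/n)^{1/2}$.
\end{lemma}

\begin{proof}
Let $\bar\xi=\xi1(R\le B)$. For $j\ge2$, the Cauchy--Schwarz inequality gives
\[
E|\bar\xi|^j\le B^{j-2}E(R^2\xi'^j)\le Cj!(2\sigma)^jB^{j-2}.
\]
Bernstein's inequality yields the bound for $\bar\xi$. Finally, $\Pn\xi=\Pn\bar\xi$ on $\Omega$, and $|E\xi-E\bar\xi|\le C\sigma\Pr(R>B)^{1/2}\le C\sigma n^{-1/2}$.
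\end{proof}

\begin{lemma}\label{l2}
There is a constant $c_0>0$ such that, with probability tending to one, the following hold for all $\gamma\in\mathcal G$.
\begin{enumerate}
\item[(i)] If $\|\phi\|\le C_0+1$ and $\|\phi\|_0,\|v\|_0\le c_0\lambda^{-2}$, then
\[
l_n(\phi+v)\le l_n(\phi)+nv^\T U_n(\phi)-cn\min(\|v\|,\|v\|^2).
\]
\item[(ii)] $\Pn R\le C$, and $\Pn R(X^\T v)^2\le C\|v\|^2$ whenever $\|v\|_0\le2k$. Consequently, for such $v$ and all $\phi$,
\[
l_n(\phi+v)\ge l_n(\phi)+nv^\T U_n(\phi)-Cn\|v\|^2 .
\]
\item[(iii)] If $|S|\le2k$, then $\|U_{n,S}(\phi^S)\|+|n^{-1}l_n(\phi^S)-Q(\phi^S)|\le Ck^{1/2}\lambda$.
\item[(iv)] If $\gamma$ is anchored, $d\in\{e_j,d_j:j\le p\}$, $\psi\in\R^J$ and $\|\psi-\phi^*\|\le1$, then
\[
|d^\T(U_n-U)(\psi)|\le C\lambda(1+k^{1/2}\|\psi-\phi^*\|).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use the small-ball method \citep{Men}. Each $\mathcal E(u,v)$ is built from one fixed event and six half-spaces. If $u$ and $v$ have at most $N=\lfloor c_0\lambda^{-2}\rfloor$ nonzero coordinates, these events pick out at most
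\[
\mathcal N=\{p^N(n+1)^{N+1}\}^6\le e^{Cc_0n}
\]
subsets of any $n$ points. The Vapnik--Chervonenkis inequality \citep[Theorem 12.5]{DGL} bounds the probability of a uniform deviation greater than $t$ by $8\mathcal Ne^{-nt^2/32}$. For small $c_0$, with probability tending to one, all these events therefore have sample frequency at least $c$. On $\mathcal E\{\phi/(C_0+1),v/\|v\|\}$,
\[
-r\,g_\delta''\{X^\T(\phi+tv)\}(X^\T v)^2\ge c\|v\|^2\qquad(0\le t\le1,\ \|v\|\le1).
\]
The left side is nonnegative everywhere. Taylor's formula proves (i) for $\|v\|\le1$, and concavity extends it to $\|v\|>1$.

(ii), (iii) Take a $1/4$-net of the unit sphere of each $\R^S$ with $|S|\le2k$. There are at most $e^{CkL}$ combinations of $\gamma$, $S$ and net point. Apply Lemma \ref{l1}, with $t$ a larger multiple of $kL$, to $R$, $R(X^\T v)^2$, $rg_\delta'(X^\T\phi^S)X^\T v$ and $rg_\delta(X^\T\phi^S)$. Passing from the net to the sphere costs at most a factor two, and $U_S(\phi^S)=0$.

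(iv) At $\psi=\phi^*$, use Lemma \ref{l1} with $t=3L$ and a union bound over the $2p|\mathcal G|$ pairs $(d,\gamma)$. The increment $r\{g_\delta'(X^\T\psi)-g_\delta'(X^\T\phi^*)\}X^\T d$ satisfies Lemma \ref{l1} with $\sigma=C\|\psi-\phi^*\|$. Apply the lemma with $t=CkL$ on an $n^{-1}$-net of the ball, which needs at most $(3n)^k$ points. By (ii) and (\ref{pop}), $d^\T U_n$ and $d^\T U$ are $C$-Lipschitz on $\R^J$. This extends the bound to the whole ball.
\end{proof}

The rest of this appendix is deterministic, on the event of Lemma \ref{l2}.

\subsection*{Marginal likelihoods}

Let $m(S)$ be the integral in (\ref{inner}) when $\nu_0=0$. Let $p^0_\gamma(S)\propto\omega^{|S|}m(S)$ be the corresponding distribution, where $\omega=e^{-aL}$. Note that $\sum_S\omega^{|S|}=(1+\omega)^p\le3$.

Let $|D|\le2k$ and let $h$ be uniform on $[-1/n,1/n]^D$. Lemma \ref{l2}(ii) gives $E_hl_n(\phi+h)\ge l_n(\phi)-C$. By Jensen's inequality,
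\begin{equation}\label{avg}
e^{l_n(\phi)}\le C(n/2)^{|D|}\int_{[-1/n,1/n]^D}e^{l_n(\phi+h)}\,dh .
\end{equation}
On a ball of constant radius about the origin, the slab density on $\R^S$ is at least $c(2\pi\nu_1)^{-|S|/2}$. Taking $D=S$ gives
\begin{equation}\label{low}
m(S)\ge\exp\{l_n(\phi)-CkL\}\qquad(|S|\le2k,\ \phi\in\R^S,\ \|\phi\|\le C_0).
\end{equation}

The next lemma maps one integral into the other by a translation. Apart from a negligible remainder, its error depends on the number of covariates on which the two models differ, and not on their sizes. \citet{LL} use a related comparison along affine slices for underfitted models.

\begin{lemma}\label{l3}
There is a constant $c_1>0$ such that the following holds for large $M_0$. If $\gamma$ is anchored, $S\ne J$ and $|S|\le c_1/\lambda$, then, with $A=S\setminus J$ and $D=J\setminus S$,
\[
\frac{m(S)}{m(J)}\le\exp\big\{Cn\Delta^2(|A|+|D|)-cn\|\phi^*_D\|^2\big\}+e^{-cn\lambda}.
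\]
\end{lemma}

\begin{proof}
Let $\rho=\lambda^{1/2}+C_1\|U(\phi^*)\|$, with $C_1$ chosen below. Since $\rho\le\lambda^{1/2}+CC_1/M$, we may afterwards choose $M_0$ so that all the multiples $C\rho$ that occur are at most one. Split $m(S)$ according to whether $\|\phi-\phi^*\|$ exceeds $\rho$.

\emph{Outer part.} Put $v=\phi-\phi^*$. As $k\lambda\to0$, we have $\|v\|_0\le2c_1/\lambda$. By Lemma \ref{l2}(iv),
\[
v^\T U_n(\phi^*)\le\|v\|\{\|U(\phi^*)\|+C(2c_1\lambda)^{1/2}\}.
\]
Choose $c_1$ small and $C_1$ large so that the term in braces is at most $c\rho/2$, with $c$ as in Lemma \ref{l2}(i). For $\|v\|>\rho$, that lemma gives $l_n(\phi)-l_n(\phi^*)\le-cn\rho^2/2\le-cn\lambda/2$. By (\ref{low}) and $kL=o(n\lambda)$, the outer part is at most $e^{-cn\lambda}m(J)$.

\emph{Inner part.} Let $\psi\in\R^J$ with $\|\psi-\phi^*\|\le C\rho$. The Hessian of $Q$ is Lipschitz, so
\[
\|U(\psi)+H(\psi-\phi^*)\|\le\|U(\phi^*)\|+C\rho^2\le C\Delta.
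\]
Also $k^{1/2}\lambda\rho\le C\Delta$, because $k\lambda\to0$. The number $d_j^\T H(\psi-\phi^*)$ equals $0$ for $j\notin J$ and $\psi_j-\phi_j^*$ for $j\in J$. Lemma \ref{l2}(iv) now gives
\begin{equation}\label{dir}
|d_j^\T U_n(\psi)|\le C\Delta\quad(j\notin J),\qquad
|d_j^\T U_n(\psi)-(\phi^*_j-\psi_j)|\le C\Delta\quad(j\in J).
\end{equation}

Take $\phi\in\R^S$ with $\|\phi-\phi^*\|\le\rho$. We first remove the coordinates in $A$. Set $t=\phi_A$, $v=\sum_{j\in A}t_jd_j$ and $\psi=\phi-v\in\R^J$. Then $\|t\|\le\|v\|\le C\|t\|\le C\rho$. By Lemma \ref{l2}(i) and (\ref{dir}),
\[
l_n(\phi)-l_n(\psi)\le Cn\Delta|A|^{1/2}\|t\|-cn\|t\|^2\le Cn\Delta^2|A|-cn\|t\|^2 .
\]

Next we move the coordinates in $D$ towards $\phi^*$. Set $q=\phi_D^*-\psi_D=\phi^*_D+v_D$ and $u=c_2\sum_{j\in D}q_jd_j$. By Lemma \ref{l2}(ii) and (\ref{dir}), for a small constant $c_2$,
\begin{align*}
l_n(\psi+u)-l_n(\psi)&\ge c_2n\big(\|q\|^2-C\Delta|D|^{1/2}\|q\|\big)-Cc_2^2n\|q\|^2\\
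&\ge cn\|q\|^2-Cn\Delta^2|D| .
\end{align*}
Since $\|\phi^*_D\|^2\le2\|q\|^2+C\|t\|^2$, the two bounds combine to give
\begin{equation}\label{shift}
l_n(\phi)\le l_n(\psi+u)+Cn\Delta^2(|A|+|D|)-cn\|\phi_D^*\|^2 .
\end{equation}

Apply (\ref{avg}) at $\psi+u$. Both $u$ and $v$ depend on $\phi$ only through $t$. So, for fixed $t$, the map
\[
(\phi_{S\cap J},h)\mapsto\psi+u+h=(\phi_{S\cap J}+h)+(u-v_J)
\]
is a translation of $\R^J$. It takes the region of integration into a ball of constant radius. The slab density of $S$ at $\phi$ is thus at most $C(2\pi\nu_1)^{|D|/2}$ times the slab density of $J$ at the image point. Integrate over $(\phi_{S\cap J},h)$ and then over $t$, which lies in $[-1,1]^A$. The inner part is at most
\[
C\,2^{|A|}\{n(2\pi\nu_1)^{1/2}\}^{|D|}\exp\big\{Cn\Delta^2(|A|+|D|)-cn\|\phi_D^*\|^2\big\}\,m(J).
\]
The leading factor can be absorbed into the exponential, because $n\Delta^2\ge L$ and $|A|+|D|\ge1$.
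\end{proof}

\begin{lemma}\label{l4}
For all $S$ and $\gamma\in\mathcal G$, $\ p_\gamma(S\mid\data)\le Cp_\gamma^0(S)+Ce^{-n}\omega^{|S|}$.
\end{lemma}

\begin{proof}
Let $\bar m(S)$ be the integral in (\ref{inner}), and let $\xi\sim N(0,\nu_0I)$ on the coordinates outside $S$. Lemma \ref{l2}(ii) gives $\sum_ir_i\|x_i\|^2\le Cnp$. By Taylor's formula and Jensen's inequality, $E_\xi e^{l_n(\phi+\xi)}\ge e^{l_n(\phi)-C\nu_0np}$. Hence $\bar m(S)\ge c\,m(S)$.

A nonpositive function $g$ on $\R$ with $|g''|\le K$ satisfies $g'^2\le2K|g|$. The Cauchy--Schwarz inequality then gives $\|\nabla l_n\|^2\le Cnp|l_n|$. By concavity and (A3),
\[
E_\xi e^{l_n(\phi+\xi)}\le\exp\{l_n(\phi)+\nu_0\|\nabla l_n(\phi)\|^2/2\}\le\exp\{(1-C/n)\,l_n(\phi)\}.
\]
Since $m(\emptyset)=e^{l_n(0)}\ge e^{-Cn}$, we can fix $C_2$ with $e^{-C_2n/2}\le e^{-n}m(\emptyset)$. The last display is at most $Ce^{l_n(\phi)}$ if $l_n(\phi)\ge-C_2n$, and at most $e^{-C_2n/2}$ otherwise. Thus $\bar m(S)\le Cm(S)+e^{-n}m(\emptyset)$. Normalizing proves the lemma.
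\end{proof}

\subsection*{Summation over models}

By (A4), $n^{k}\omega^{-k}\le e^{2akL}=e^{o(n\lambda)}$. In the setting of Lemma \ref{l3}, therefore,
\begin{multline}\label{odds}
n^{|D|}\frac{p^0_\gamma(S)}{p^0_\gamma(J)}\le
\exp\big\{(Cn\Delta^2-aL)|A|+(Cn\Delta^2+2aL)|D|-cn\|\phi_D^*\|^2\big\}\\+\omega^{|S|}e^{-cn\lambda}.
\end{multline}
The last terms sum over $S$ to at most $n^{-2}$. We will also use
\begin{equation}\label{sum}
\sum_{S\ne J}e^{-2L(|A|+|D|)}=\{1+(np)^{-2}\}^p-1\le2n^{-2}.
\end{equation}
The constant $a_0$ is chosen first, and then $M_0$.

\emph{The true model.} Let $\gamma^*$ be a grid point nearest to $\gamma_0$. Then $|\gamma^*-\gamma_0|\le n^{-1/2}\le\lambda$. So $\gamma^*$ is near, $\Delta\le C\lambda$ there, and $\gamma^*=0$ exactly when $\gamma_0=0$. By (A5), $n\|\phi_D^*\|^2\ge M^2aL|D|$. Hence the exponent in (\ref{odds}) is at most $-2L(|A|+|D|)$. This handles the models with $|S|\le c_1/\lambda$.

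Now let $|S|>c_1/\lambda$, so that $|S|\ge2k$. We claim that $l_n(\phi)-l_n(\phi_0)\le CL|S|$ on $\R^S$. If $|S|\le c_3\lambda^{-2}$ with $c_3$ small, this follows from Lemma \ref{l2}(i) and $\|U_n(\phi_0,\gamma^*)\|_\infty\le C\lambda$. For larger $S$, use $l_n(\phi)\le0$ and $-l_n(\phi_0)\le Cn\le CL|S|$, which follows from Lemma \ref{l2}(ii). By (\ref{low}),
\[
p^0_{\gamma^*}(S)/p^0_{\gamma^*}(S_0)\le\exp\{(C-a/2)L|S|\}\le e^{-2L|S|}.
\]
Summing as in (\ref{sum}) and applying Lemma \ref{l4}, we obtain
\begin{equation}\label{true}
p_{\gamma^*}(S_0\mid\data)\ge1-Cn^{-2}.
\end{equation}

\emph{Competitors.} Let $\mathcal T$ be the set of pairs $(S,\gamma)$ in the statement of the theorem. Call $S$ a \emph{competitor} at $\gamma$ if $|S|\le s(\gamma)$ and $(S,\gamma)\notin\mathcal T$. We show that, for every $\gamma\in\mathcal G$,
\begin{equation}\label{comp}
\sum_{\text{competitors }S}n^{s(\gamma)-|S|}\,p_\gamma(S\mid\data)\le Cn^{-2}.
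\end{equation}
By Lemma \ref{l4} and $n^ke^{-n}\le n^{-2}$, it suffices to prove this for $p_\gamma^0$. There are three cases.

\emph{Case 1: $\gamma$ is near.} If $\gamma_0\ne0$, then $\gamma\ne0$ by (A5). So $s(\gamma)\le s$, with equality only if $1(\gamma\ne0)=1(\gamma_0\ne0)$. It follows that a competitor has $S\ne S_0$, $|A|\le|D|$ and $s(\gamma)-|S|\le|D|$. We have $\Delta\le C\epsilon$, $aL\le n\epsilon^2$ and $\|\phi^*_D\|^2\ge M^2\epsilon^2|D|$. The exponent in (\ref{odds}) is therefore at most
\[
(C-cM^2)n\epsilon^2|D|\le-4L|D|\le-2L(|A|+|D|),
\]
and (\ref{sum}) gives (\ref{comp}).

\emph{Case 2: $\gamma$ is far and (A6)(b) holds.} Here $|S|\le s(\gamma)<|J|$, so again $|A|\le|D|$ and $s(\gamma)-|S|\le|D|$. The set $D$ contains at least one coordinate of absolute value $Ma^{1/2}\lambda$ or more, and at most $K$ smaller ones. Thus $n\|\phi_D^*\|^2\ge M^2aL|D|/(K+1)$. Since $n\Delta^2=L$, the exponent in (\ref{odds}) is again at most $-4L|D|$.

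\emph{Case 3: $\gamma$ is far and (A6)(a) holds.} Let $S'$ be the union of $S$ with a support attaining $\Lambda_\gamma(k)$, so that $|S'|\le|S|+k\le2k$. For $\phi\in\R^S$ put $v=\phi-\phi^{S'}$. Since $U_{S'}(\phi^{S'})=0$, the upper Hessian bound gives
\[
M^2ak\lambda^2\le Q(\phi^{S'})-Q(\phi)\le C\|v\|^2 .
\]
By Lemma \ref{l2}(i) and (iii), and because $ak\lambda^2\to0$,
\[
l_n(\phi)-l_n(\phi^{S'})\le n\|v\|\{Ck^{1/2}\lambda-c\min(1,\|v\|)\}\le-cM^2akL .
\]
Then (\ref{low}) yields $p^0_\gamma(S)\le\omega^{-k}m(S)/m(S')\le\exp\{(C-cM^2)akL\}$. There are at most $e^{kL}$ competitors, and $n^{s(\gamma)-|S|}\le e^{kL}$. This proves (\ref{comp}).

\emph{Conclusion.} Consider the unnormalized weights in (\ref{post}). By (\ref{true}), the weight of $\mathcal T$ is at least $n^{-s^*}/2$. By (\ref{comp}), the competitors have total weight at most $C|\mathcal G|n^{-s^*-2}$. Every remaining pair has $|S|>s(\gamma)$. Each $p_\gamma$ is a probability distribution, so these pairs have total weight at most $|\mathcal G|n^{-s^*-1}$. Since $|\mathcal G|\le Cn^{1/2}$, the theorem follows. \qed

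\section{Proof of Theorem \ref{t3}}\label{aC}

By Theorem \ref{t2}, we may assume that $S=S_0$, that $|\tilde\gamma-\gamma_0|\le\epsilon$, and that $\tilde\gamma=0$ exactly when $\gamma_0=0$. Lemma \ref{l2}(i), (iv) and (\ref{pop}) show that $\tilde\phi$ exists and satisfies $\|\tilde\phi-\phi_0\|\le C(k^{1/2}\lambda+\epsilon)\to0$.

Suppose first that $\gamma_0\ne0$. On a small fixed ball about $(\phi_{0,S},\gamma_0)$, the summand of $U_{n,j}$ and its first two derivatives are bounded by
\[
F_j=CR|X_j|(1+\|X_S\|)^2.
\]
By (A2), $EF_j^3\le C$. By the Cauchy--Schwarz inequality and Lemma \ref{l2}(ii), $\max_j\Pn F_j=O_p(1)$. At $\eta_0$, Lemma \ref{l1} shows that the first derivatives of $U_{n,j}$ in $(\phi_S,\gamma)$ are within $O_p(\lambda)$ of their means, uniformly in $j$. Together with (\ref{pop}), these facts give $\|\hat b-b\|_\infty=o_p(1)$.

Define $h$ from $b$ as in (\ref{inst}). We have $\|b\|\le C$ and $\|b\|_\infty\ge1/K$. So the nonrandom set $I=\{j:|b_j|\ge\|b\|_\infty/4\}$ has bounded size. It contains the support of $h$ and, with probability tending to one, that of $\hat h$. Hence $\|\hat h-h\|=o_p(1)$. Moreover, $h^\T b\ge\|b\|_\infty^2/2$.

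Let $\zeta=(\phi_S,\gamma,\theta)$, and let $\Psi_n(\zeta)$ stack $U_{n,S\cup I}$ and the last estimating function in (\ref{ee}). This is a sample mean of bounded dimension with $E\Psi_n(\zeta_0)=0$. Step 2 solves $\hat W\Psi_n=0$, where $\hat W-W=o_p(1)$ and $W$ is the bounded nonrandom matrix formed with $h$ in place of $\hat h$. The matrix $\mathcal J=WE\Psi_n'(\zeta_0)$ is block triangular, with diagonal blocks
\[
\begin{pmatrix}-H_{SS}&u_S\\-h^\T H_{\cdot S}&h^\T u\end{pmatrix}\qquad\text{and}\qquad-1,
\]
where $H=-\partial_\phi U$ and $u=\partial_\gamma U$ are evaluated at $\eta_0$. The Schur complement of $-H_{SS}$ in the first block is $h^\T b$. Thus $\mathcal J^{-1}$ is bounded.

By the envelopes $F_j$ and (A7), with probability tending to one the map $\zeta\mapsto\zeta-\mathcal J^{-1}\hat W\Psi_n(\zeta)$ is a contraction of a small fixed ball about $\zeta_0$. Since $\Psi_n(\zeta_0)=O_p(n^{-1/2})$, its unique fixed point $\hat\zeta$ satisfies
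\[
\hat\zeta-\zeta_0=-\mathcal J^{-1}W\Psi_n(\zeta_0)+o_p(n^{-1/2}).
\]
This is the root chosen in Step 2, because $(\tilde\phi,\tilde\gamma)$ is consistent and (\ref{ee}) determines $\theta$ from $(\phi,\gamma)$.

The influence function of $\hat\theta$ is $\delta(Y-\theta_0)/\pi$ plus a bounded linear combination of score terms. By (\ref{score}), its conditional mean given $(X,Y)$ is $Y-\theta_0$. Its variance $V$ is therefore at least $1/K$. Its third moment is bounded, so Lyapunov's theorem applies. The same envelopes give $\hat V-V=o_p(1)$, and the result follows.

If $\gamma_0=0$, the same argument applies after deleting $\gamma$ and the equation involving $\hat h$. \qed

\section{Proof of Theorem \ref{t4}}

Part 2 follows from Theorem \ref{t1}. The law constructed there has the same marginal for $X$, and $Y$ keeps any bound that it had.

For part 1, it suffices to consider a fixed $\epsilon$ small enough that (A5) holds with $M=M_0$ for large $n$. Inequality (\ref{true}), Case 1 and the bound for pairs with $|S|>s(\gamma)$ in Appendix \ref{aB} do not use (A6). It remains to show that, with probability tending to one, $(S_0,\gamma^*)$ satisfies (\ref{screen}) and no competitor at a far $\gamma$ does.

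Lemma \ref{l1}, with $\sigma=C\tau_n^2$, $t=C\tau_nL$ and $B\le1/\lambda$, gives
\begin{equation}\label{dev}
\max_{f\in\mathcal F_n,\,\gamma\in\mathcal G}|n^{-1}l_n(f,\gamma)-Q(f,\gamma)|\le C\tau_n^3\lambda=o(\lambda^{1/2})
\end{equation}
with probability tending to one. By concavity and (\ref{score}), $Q(f,\gamma_0)\le Q(\phi_0,\gamma_0)$ for every bounded $f$. For $f\in\mathcal F_n$ we have $|Q(f,\gamma^*)-Q(f,\gamma_0)|\le C\tau_n^2n^{-1/2}$. Also $n^{-1}l_n(\phi_0,\gamma^*)=Q(\phi_0,\gamma_0)+O_p(n^{-1/2})$. Hence $(S_0,\gamma^*)$ satisfies (\ref{screen}) with probability tending to one.

We next claim that there is $\kappa>0$ such that, for all large $n$ and all far $\gamma$,
\begin{equation}\label{gap}
\max_{f\in\mathcal F_n}Q(f,\gamma)\ge\Lambda_\gamma\{s(\gamma)\}+\kappa .
\end{equation}
Suppose not. Along a subsequence, there are far points $\gamma_n$ and vectors $\phi_n$ with $\|\phi_n\|\le C_0$ and $\|(\phi_n,\gamma_n)\|_0\le s^*$ such that
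\[
Q(\phi_n,\gamma_n)\ge\max_{f\in\mathcal F_n}Q(f,\gamma_n)-o(1).
\]
Along a further subsequence, $\gamma_n\to\bar\gamma$ and $\phi_n\to\bar\phi$ weakly in $\ell^2$. Then $|\bar\gamma-\gamma_0|\ge\epsilon$. Weak convergence implies coordinatewise convergence, so $\|(\bar\phi,\bar\gamma)\|_0\le s^*$.

By (A2), $Q(\cdot,\bar\gamma)$ extends to a continuous concave function on $\ell^2$. It is therefore weakly upper semicontinuous. Moreover, $Q$ is Lipschitz in $\gamma$, uniformly over $\|\phi\|\le C_0$. Given a bounded measurable $f$, take its approximating sequence $f_n\in\mathcal F_n$. By dominated convergence,
\[
Q(\bar\phi,\bar\gamma)\ge\limsup Q(\phi_n,\gamma_n)\ge\lim Q(f_n,\gamma_n)=Q(f,\bar\gamma).
\]
Truncation and dominated convergence extend this inequality to $f=X^\T\bar\phi+th(X)$, for every real $t$ and bounded $h$. Differentiating at $t=0$ gives
\[
E\{r(\bar\gamma)g_\delta'(X^\T\bar\phi)h(X)\}=0\qquad\text{for all bounded }h.
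\]
By (\ref{score}) and $G'>0$, the parameter $(\bar\phi,\bar\gamma)$ is compatible. This contradicts the hypothesis and proves (\ref{gap}).

Finally, Lemma \ref{l2}(i) and (iii) show that every competitor satisfies
\[
n^{-1}\sup_{\phi\in\R^S}l_n(\phi,\gamma)\le Q(\phi^S,\gamma)+Ck^{1/2}\lambda\le\Lambda_\gamma\{s(\gamma)\}+o(1).
\]
By (\ref{dev}) and (\ref{gap}), all competitors at far points violate (\ref{screen}). \qed

\end{document}
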